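# Structured and Sublinear Optimization: Kronecker SGD Without Generating the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradient descent (SGD) on a two-layer network of width $m$ can be run in $o(m)$ time per iteration, but known methods first spend at least linear time on initialization. For $n$ inputs of dimension $d$ with Kronecker structure, Song and Yue need $O(mnd^{(\omega-1)/2})$ time to initialize and about $m^{3/4}n$ time per iteration. We show that, for polynomially wide networks, the whole run, initialization included, takes $O(n^2\sqrt d)$ time plus $\sqrt m$ times a polynomial in $n$, $\log m$ and the conditioning. The algorithm never generates the network. Nevertheless, with high probability its predictions equal those of SGD on a coupled Gaussian network at every iteration. We also show that a smaller exponent than $1/2$ for simulating prescribed SGD steps would beat exhaustive search for circuit satisfiability.

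## 1 Introduction

Convergence proofs for neural networks often take the width $m$ to be a large polynomial in the number of samples $n$. The width then dominates the cost of training. Several works reduce this cost by shifting the ReLU so that few neurons fire, and finding those neurons with a data structure [SYZ21, ALS+23, DHS+22, QSY23]. Song and Yue [SY23] also remove the dimension $d$ from each iteration when the inputs are Kronecker products.

All of these methods begin by drawing $m$ neurons and preprocessing them. Since the loss falls geometrically, this step dominates the total time at large width, however cheap the iterations become. This leads to the following question.

*Can an entire run of SGD, including its random initialization, take time sublinear in the width?*

**Our Results.** It can. Below, poly hides a polynomial in $n$, $\log m$, the inverse failure probability and the inverse of the normalized least kernel eigenvalue.

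**Theorem 1.1** (Informal version of Theorem 7.5). *For Kronecker inputs and polynomially large $m$, there is an algorithm that initializes in time $O(n^2\sqrt d)+\sqrt m\cdot\mathrm{poly}$ and performs each iteration in time $\sqrt m\cdot\mathrm{poly}$. With high probability, all its predictions equal those of SGD on a coupled Gaussian network of width $m$, and the loss converges linearly.*

| Reference | Initialization | One iteration |
|---|---|---|
| [SYZ21], full batch | exponential in $d$ | $\widetilde O(m^{4/5}nd)$ |
| [ALS+23], full batch | $O(mnd)$ | $\widetilde O(m^{4/5}n^2d)$ |
| [SY23] | $O(mnd^{(\omega-1)/2})$ | $\widetilde O(S_{\rm batch}^2m^{3/4}n)$ |
| Theorem 7.5 | $O(n^2\sqrt d)+\sqrt m\cdot\mathrm{poly}$ | $S_{\rm batch}\sqrt m\cdot\mathrm{poly}$ |

Here $\omega$ is the matrix multiplication exponent and $S_{\rm batch}$ is the batch size. The iteration bound is the easy part. Our main contributions are the initialization bound and the following converse.

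**Theorem 1.2** (Informal version of Theorem 7.7). *Suppose that prescribed SGD steps on a Gaussian ReLU network with Kronecker inputs can be simulated in time $m^{1/2-\epsilon}\cdot\mathrm{poly}$, even after polynomial preprocessing. Then satisfiability of circuits with $k$ inputs and $V$ gates can be decided in randomized time $2^{(1-\epsilon')k}\mathrm{poly}(V)$ for some $\epsilon'>0$.*

## 2 Related Work

**Stable Neurons.** Separating the neurons that may change activation from those that cannot is standard in convergence proofs [LL18, DZPS19]. Yang et al. [YJZ+23] bound the probability of a change under a large shift, and we use their estimate. Guo et al. [GSYP26] replay training exactly by storing the crossing neurons and one moment matrix per activation pattern. Our sketch uses the same separation. The new step is to sample the summary without generating the neurons.

**Simulating Random Objects.** Lu [Lu21] simulates dynamics on Gaussian matrices by deferred decisions. Kapralov, Potluru and Woodruff [KPW16] imitate multiplication by a Gaussian matrix in total variation. Discrete normal approximation is developed in [BLX18], and Fourier analysis of Gram matrices of sign vectors in [dLL10]. We need a version with both integer and real coordinates, which we prove by classical exponential tilting [Dan54].

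**Lower Bounds.** Earlier lower bounds for gradients [BIS17] and for detecting firing neurons [ALS+23] use worst-case weights. They rest on the Strong Exponential Time Hypothesis or the orthogonal vectors conjecture, and refutations of the former were announced in 2026 (see [Chu26]). Our reduction uses Gaussian weights and starts from general circuits, for which we know of no algorithm as fast as the one in Theorem 1.2.

**Roadmap.** Sections 3 and 4 fix the notation and the problem. Section 5 introduces the sketch and the geometry of Kronecker data. Section 6 gives the algorithm, Section 7 its guarantees, and Section 8 its limitations.

## 3 Notation

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $\circ$ is the entrywise product, and $\mathrm{TV}$ is total variation distance. We write $\gamma$ for the standard Gaussian density and $\overline\Phi$ for its upper tail.

Upper bounds count real arithmetic operations. Elementary functions, rounding, and drawing a uniform or Gaussian scalar have unit cost.

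## 4 Problem Formulation

We use the model of [SY23]. There are $n\ge2$ unit vectors $x_i\in\mathbb R^d$, with Gram matrix $G$ and labels $|y_i|\le1$. The network is
$$f(W,a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\phi_\tau(w_r^\top x),\qquad \phi_\tau(z)=\max\{z-\tau,0\}.$$
A *Gaussian network* has independent $w_r(0)\sim\mathcal N(0,I_d)$ and independent uniform signs $a_r$. Only $W$ is trained. We allow every threshold
$$0\le\tau\le\sqrt{(\log m)/2},\qquad\text{so that}\qquad p:=e^{-\tau^2/2}\ge m^{-1/4}.$$
The lower endpoint is the ordinary ReLU. The upper endpoint is the choice of [SY23].

Let $P(\varrho)$ be the probability that two standard Gaussians with correlation $\varrho$ both exceed $\tau$. The kernel is $H_{ij}=G_{ij}P(G_{ij})$. We assume $\lambda:=\lambda_{\min}(H)>0$ and put $\lambda_0:=\lambda/p$. This normalization removes the main dependence on $\tau$. For example, the Schur product theorem gives $\lambda_0=\Omega(\lambda_{\min}(G)/(1+\tau))$.

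**Stochastic Gradient Descent.** An *update* with coefficient vector $c\in\mathbb R^n$ is
$$w_r\leftarrow w_r+\frac{a_r}{\sqrt m}\sum_j c_j\mathbf 1(w_r^\top x_j>\tau)\,x_j\qquad(r\in[m]).\tag{1}$$
Let $u_i(t)=f(W(t),a,x_i)$. At time $t$, SGD draws a uniform subset $S_t\subseteq[n]$ of size $S_{\rm batch}$ and applies (1) with
$$c_j(t)=\frac{\eta n}{S_{\rm batch}}(y_j-u_j(t))\mathbf 1(j\in S_t).\tag{2}$$
As in [SY23], the algorithm supplies its own initialization and returns the predictions.

## 5 Boundary Sketch and Kronecker Structured Data

**Boundary Sketch.** Fix $\Gamma\ge1$ and let $R:=\Gamma/(p\sqrt m)$. A sequence of updates is *within budget* if $\sum_t\|c(t)\|_1\le\Gamma/p$. Such a sequence moves each weight vector by at most $R$.

For a neuron $(w,a)$, write $z_i=w^\top x_i$ and $s_i=\mathbf 1(z_i>\tau)$. It is a *boundary neuron* if initially $|z_i-\tau|\le R$ for some $i$. Otherwise it is *stable*.

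**Definition 5.1** (Sketch). The sketch of a network consists of the multiset $E$ of pairs $(z,a)$ of its boundary neurons, together with
$$N=\sum_{r\text{ stable}}s_rs_r^\top\in\mathbb Z^{n\times n},\qquad U=\sum_{r\text{ stable}}a_r\phi_\tau(z_r)\in\mathbb R^n.$$

**Lemma 5.2.** *Within budget, the sketch maintains all predictions exactly. An update with $k$ nonzero coefficients takes time $O(nk(1+|E|))$. For a Gaussian network with $\tau R\le1/2$, we have $|E|\le4n\Gamma\sqrt m$ except with probability $e^{-\sqrt m}$.*

*Proof.* Stable neurons keep their patterns. Hence (1) amounts to
$$U\leftarrow U+\frac{(G\circ N)c}{\sqrt m},\qquad z\leftarrow z+\frac a{\sqrt m}G(c\circ s)\quad\text{for }(z,a)\in E,\tag{3}$$
where $s$ is the current pattern of $z$. The predictions are
$$u=\frac1{\sqrt m}\Big(U+\sum_{(z,a)\in E}a\phi_\tau(z)\Big).\tag{4}$$
If $\tau R\le1/2$, then $\gamma\le p$ on $[\tau-R,\tau+R]$. So a neuron is a boundary neuron with probability at most
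$$q:=2nRp=2n\Gamma/\sqrt m.$$
Chernoff's bound finishes the proof. ∎

**Kronecker Structured Data.** We will sample $(N,U)$ by rounding a Gaussian vector. This can fail for arbitrary data, because three coplanar inputs can force linear relations among the entries of $N$. Kronecker structure excludes this.

**Definition 5.3.** For $\sigma\in(0,1]$, the data are *$\sigma$-regular* if:

1. $|G_{ij}|\le1-\sigma$ for all $i\ne j$;
2. each point is at distance at least $\sigma$ from the span of any two others;
3. $\tau G_{ij}\ge0$ for all $i,j$.

**Lemma 5.4.** *If $x_i=\mathrm{vec}(\bar x_i\bar x_i^\top)$ for all $i$, the data are $\delta$-regular, where $\delta:=1-\max_{i\ne j}G_{ij}\ge\lambda_0^2$.*

*Proof.* Since $G_{ij}=(\bar x_i^\top\bar x_j)^2\ge0$, conditions 1 and 3 hold.

Take distinct $i,j,k$. Let $v_i$ be the unit vector along the component of $\bar x_k$ orthogonal to $\bar x_i$, and define $v_j$ likewise. The unit vector $\mathrm{vec}(v_iv_j^\top)$ is orthogonal to $x_i$ and $x_j$. Its inner product with $x_k$ is $\sqrt{(1-G_{ik})(1-G_{jk})}\ge\delta$. This gives condition 2.

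Finally, test $H$ on $e_i-e_j$ for a pair with $G_{ij}=1-\delta$. By Fact A.1 and $\arccos(1-\delta)\le\frac\pi2\sqrt\delta$,
$$\lambda\le P(1)-(1-\delta)P(1-\delta)\le\frac{\delta p}2+\frac p{2\pi}\arccos(1-\delta)\le p\sqrt\delta.\qquad∎$$

## 6 Sublinear SGD Algorithm

The contribution of one neuron to $(N,U)$ is
$$\xi=\big((s_is_j)_{i\le j},\ (a\phi_\tau(z_i))_i\big)\in\mathbb Z^{n(n+1)/2}\times\mathbb R^n.$$

**Algorithm 1.**

1. Compute $G$ from the factors $\bar x_i$.
2. Sample the boundary neurons $E$, skipping all others. Put $M=m-|E|$.
3. Estimate the mean $\hat\mu$ and covariance $\hat\Sigma$ of $\xi$ for a stable neuron.
4. Draw from $\mathcal N(M\hat\mu,M\hat\Sigma)$ and round the first $n(n+1)/2$ coordinates. Use the result as $(N,U)$.
5. For $t=0,1,\ldots$, report $u(t)$ by (4), draw $S_t$, form $c(t)$ by (2), and apply (3).

Steps 2–4 form the procedure Init, which Appendix D specifies in full. Step 4 is accurate in total variation. Thus, outside a small failure event, it introduces no numerical error.

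## 7 Convergence and Complexity Analysis

Throughout, $\rho\in(0,0.1)$ is a failure parameter, and $C_0,C_1$ are sufficiently large absolute constants.

### 7.1 Convergence Analysis

The convergence proof in [SY23] asks for $m=\widetilde\Omega(n^5/(\lambda^4S_{\rm batch}))$. At the largest threshold we have $\lambda\le m^{-1/4}/2$, so this condition cannot be met there. Appendix C therefore proves the statement we need.

**Theorem 7.1.** *Let $m\ge(n/(\lambda_0\rho))^{C_1}$, $0<\eta\le\lambda/(np)^2$ and $\Gamma=5n/(\lambda_0\rho)$. With probability $1-O(\rho)$, SGD on a Gaussian network stays within budget forever, and for all $t\ge0$,*
$$\|u(t)-y\|^2\le\rho^{-1}(1-\eta\lambda/2)^t\|u(0)-y\|^2.\tag{5}$$

### 7.2 Preliminaries for Complexity Analysis

**Definition 7.2.** The parameters are *admissible* if the data are $\sigma$-regular and $m\ge(n\Gamma/(\sigma\rho))^{C_0}$. The symbol $\mathcal P$ denotes a quantity bounded by an absolute power of $n\Gamma\log m/(\sigma\rho)$. It may change between occurrences.

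We take $C_0$ so large that each of the finitely many quantities $\mathcal P$ below is at most $m^{0.001}$. The next two results are proved in Appendix D.

**Theorem 7.3** (Sampling the sketch). *For admissible parameters, Init takes time $\mathcal P\sqrt m$ given $G$. Its output is within total variation distance $O(\rho)$ of the sketch of a Gaussian network.*

Test inputs known in advance can be included in the sketch with zero update coefficients, provided the enlarged data set is admissible. They can also be added later.

**Theorem 7.4** (New inputs). *Let $\tau\le\sqrt{0.49\log m}$. Suppose that $k$ further inputs, chosen independently of the algorithm's randomness, are revealed one at a time. Assume admissibility for all $n+k$ points, and define $\mathcal P$ with $n+k$ in place of $n$.*

*Given its inner products with the earlier points, each new input can be added to the initial sketch in time $\mathcal P\sqrt m$. The resulting sketches are jointly within distance $O((k+1)\rho)$ of those of a single Gaussian network.*

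Replaying the stored updates then evaluates the trained network at the new input.

### 7.3 Complexity Theorem

**Theorem 7.5** (Formal version of Theorem 1.1). *Let $x_i=\mathrm{vec}(\bar x_i\bar x_i^\top)\in\mathbb R^d$ be given by their factors. Suppose that*
$$0\le\tau\le\sqrt{(\log m)/2},\qquad m\ge(n/(\lambda_0\rho))^{C_1},\qquad 0<\eta\le\lambda/(np)^2.$$
*Then Algorithm 1 can be coupled with SGD on a Gaussian network of width $m$ so that, with probability $1-O(\rho)$:*

1. *Initialization takes time $O(n^2\sqrt d)+\sqrt m\cdot\mathrm{poly}(n,1/\lambda_0,1/\rho,\log m)$.*
2. *Every iteration takes time $O(S_{\rm batch}\,n^3\sqrt m/(\lambda_0\rho))$.*
3. *The two prediction vectors are equal for all $t\ge0$, and they satisfy (5).*

*In particular, with $\eta=\lambda/(np)^2$, the total time to reduce the loss by a factor $\epsilon\le1/2$ is*
$$O(n^2\sqrt d)+\sqrt m\cdot\mathrm{poly}(n,1/\lambda_0,1/\rho,\log m)\cdot\log(1/\epsilon).$$

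*Proof.* Take $\Gamma=5n/(\lambda_0\rho)$ and $\sigma=\lambda_0^2$. By Lemma 5.4, the parameters are admissible when $C_1$ is large enough.

**Initialization.** The entries $G_{ij}=(\bar x_i^\top\bar x_j)^2$ cost $O(n^2\sqrt d)$ in total. Theorem 7.3 bounds the remaining time. It also gives a coupling under which the sampled sketch equals the true one with probability $1-O(\rho)$.

**Iterations.** Give both processes the same batches. By Theorem 7.1, SGD stays within budget and satisfies (5) with probability $1-O(\rho)$. On these events, Lemma 5.2 and induction on $t$ show that the predictions agree. The same lemma bounds each iteration by $O(S_{\rm batch}n^2\Gamma\sqrt m)$.

For the last claim, note that $\eta\lambda=\lambda_0^2/n^2$. ∎

The proof used Kronecker structure only to obtain regularity and to compute $G$. This gives a more general statement.

**Corollary 7.6.** *Theorem 7.5 holds for any $\sigma$-regular data, with $1/\sigma$ included in the polynomials and the width condition, and with $O(n^2\sqrt d)$ replaced by the time to compute $G$. For $k$-fold Kronecker products with factors of equal dimension, that time is $O(n^2kd^{1/k})$.*

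### 7.4 Lower Bound

Let $\tau=0$. A *simulator* is a randomized word-RAM algorithm with two phases.

- Preprocessing receives $m$ and rational factors of $\frac12$-regular inputs $x_i=\mathrm{vec}(\bar x_i\bar x_i^\top)$.
- The second phase receives an accuracy $2^{-A}$ and a list of rational updates. Each update has one nonzero coefficient, and $\sum_t\|c(t)\|_1\le1$.

Under some coupling with a Gaussian network, all reported predictions must meet the accuracy with probability at least $0.9$. Each update is an SGD step with batch size one and a suitable label. For admissible widths, Lemma 5.2 and Theorem 7.3 perform this task with $\mathcal P\sqrt m$ arithmetic operations for preprocessing and for each update.

**Theorem 7.7** (Formal version of Theorem 1.2). *Let $C\ge1$ and $0<\epsilon<1/2$. Suppose that a simulator uses time $m^C$ for preprocessing and $m^{1/2-\epsilon}$ for its second phase, up to factors polynomial in $A$ and the input length. Then satisfiability of Boolean circuits with $k$ inputs and $V\ge k$ gates has a bounded-error algorithm with running time $2^{(1-\epsilon/(2C))k}\mathrm{poly}(V)$.*

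The proof is in Appendix E.

## 8 Discussion and Conclusion

Song and Yue argue that initialization time $mn\sqrt d$ is nearly optimal. However, the input contains only $O(n\sqrt d)$ numbers, and the weights are the algorithm's own randomness. Theorem 7.5 shows that most of that randomness never has to be drawn.

The results have three limitations.

- The algorithm outputs predictions, since writing down the weights takes time $md$. If weights are required, one can draw them and build the sketch in time $O(mn(d+n))$. The iteration bound is unchanged, and replaying (1) recovers the trained weights.
- The exponent $C_1$ is large and not optimized, and the dependence on $1/\rho$ is polynomial.
- The lower bound counts word operations, whereas the upper bound counts real operations. The lower bound also concerns $\tau=0$ and prescribed steps. It does not cover a single run with fixed labels and uniformly random batches.

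# Appendix

**Roadmap.** Appendix A lists probability tools. Appendix B proves that the stable neurons sum to a nearly Gaussian vector. Appendix C proves convergence, Appendix D constructs the data structure, and Appendix E proves the lower bound.

## A Probability Tools

**Fact A.1** ([Pla54]). For $\varrho\in[-1,1]$,
$$P(\varrho)=\overline\Phi(\tau)^2+\frac1{2\pi}\int_0^{\arcsin\varrho}e^{-\tau^2/(1+\sin t)}\,dt.$$
Also $P(\varrho)\le P(1)=\overline\Phi(\tau)\le p/2$.

**Fact A.2.** If $\|C^{-1/2}(\mu'-\mu)\|$ and $\|C^{-1/2}C'C^{-1/2}-I\|_F$ are at most $\epsilon\le1/2$, then $\mathrm{TV}(\mathcal N(\mu',C'),\mathcal N(\mu,C))\le\epsilon$.

Indeed, the relative entropy is at most $\epsilon^2$, and Pinsker's inequality applies.

**Fact A.3.** Let $v\in\mathbb R^D$ satisfy $\|v\|\le b$ and $A:=\mathbb E vv^\top\succeq\kappa I$. The average $\hat A$ of $J$ independent copies of $vv^\top$ satisfies
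$$\mathbb E\|A^{-1/2}\hat AA^{-1/2}-I\|_F^2\le\frac{\mathbb E\|A^{-1/2}v\|^4}J\le\frac{Db^2}{\kappa J}.$$

## B Technical Preparations

Assume that the parameters are admissible. Let $L=\log m$. Let $\Omega$ be the event that a neuron is stable and has $z_i\le L$ for all $i$. The second condition fails with probability at most $ne^{-L^2/2}\le m^{-3}$, and $\Pr[\Omega]\ge1/2$.

Let $\nu$ be the law of a neuron conditioned on $\Omega$. Under $\nu$, let $\xi$ have mean $\mu$, covariance $\Sigma$ and characteristic function $\chi$. Its dimension is $D\le2n^2$, and its support has diameter at most $b:=4nL$. Put
$$\Theta=[-\pi,\pi]^{n(n+1)/2}\times\mathbb R^n.$$

### B.1 Bound for the Characteristic Function

**Lemma B.1.** *There is $\kappa\ge p^2/\mathcal P\ge1/(\mathcal P\sqrt m)$ such that*
$$1-|\chi(\theta)|^2\ge\kappa\min\{1,\|\theta\|^2\}\qquad(\theta\in\Theta).$$
*In particular, $\Sigma\succeq\kappa I$.*

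*Proof.* Write $\theta=((\theta_{ij}),(\vartheta_i))$, with $\theta_{ji}=\theta_{ij}$. Set
$$\ell=\frac{\sigma^2}{16n(1+\tau)}\ge R,\qquad \epsilon^2=\frac{200(1-|\chi(\theta)|)}{p^2\ell^2}.$$
We bound each coordinate of $\theta$ in terms of $\epsilon$ by looking where two activation boundaries meet.

*Four adjacent cells.* Fix $i\ne j$, and put $t=z_i-\tau$ and $t'=z_j-\tau$. For $k\notin\{i,j\}$, Gaussian regression gives
$$z_k=\zeta_k+\alpha_kt+\alpha_k't',$$
where $\zeta$ is independent of $(t,t')$. By regularity, $|\alpha_k|+|\alpha_k'|\le2/\sigma$. The variance of $\zeta_k$ lies in $[\sigma^2,1]$, and its mean is $\tau(G_{ik}+G_{jk})/(1+G_{ij})\in[0,2\tau]$.

Call $\zeta$ good if $|\zeta_k-\tau|>5\ell/\sigma$ and $\zeta_k\le L/2$ for all $k$. The first requirement fails with probability at most $4n\ell/\sigma^2\le1/4$. The second fails with probability at most $ne^{-(L/2-2\tau)^2/2}\le1/4$.

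Consider the four squares given by $\ell<|t|,|t'|<2\ell$. On them $|z_k-\zeta_k|\le4\ell/\sigma$. So for good $\zeta$, all four squares lie in $\Omega$, and each other bit $s_k$ takes a single value on their union. On the squares, regularity gives
$$\frac{(z_i+z_j)^2}{4(1+G_{ij})}+\frac{(z_i-z_j)^2}{4(1-G_{ij})}\le\tau^2+4\ell\tau+\frac{8\ell^2}\sigma\le\tau^2+0.14.$$
Hence the density of $(t,t')$ there is at least $p^2/10$.

*The phase is nearly constant.* Let $\|x\|_{\mathbb T}$ be the distance from $x$ to $2\pi\mathbb Z$. Put $F=\theta^\top\xi-\arg\chi(\theta)$, with any argument if $\chi(\theta)=0$. Then
$$1-|\chi(\theta)|=\mathbb E_\nu[1-\cos F]\ge\tfrac15\mathbb E_\nu\|F\|_{\mathbb T}^2.$$
Restrict this expectation to $a=1$, good $\zeta$, and the four squares. It follows that, for some good $\zeta$, the uniform average of $\|F\|_{\mathbb T}^2$ on each square is at most $\epsilon^2$. For this $\zeta$,
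$$F(t,t')=F_0+At+A't'+\vartheta_it_++\vartheta_jt'_++Bs_i+B's_j+\theta_{ij}s_is_j.$$
Here $A=\sum_k\vartheta_ks_k\alpha_k$ and $B=\theta_{ii}+\sum_k\theta_{ik}s_k$, with sums over $k\notin\{i,j\}$.

*Isolating the coordinates.* Now let $t,t',t''$ be independent and uniform in $(\ell,2\ell)$. We have
$$\begin{aligned}
F(t,t')-F(-t,t')-F(t,-t')+F(-t,-t')&=\theta_{ij},\\
F(t,-t')+F(-t,-t')-F(t'',-t')-F(-t'',-t')&=\vartheta_i(t-t''),\\
F(t,-t')-F(-t,-t')&=B+(2A+\vartheta_i)t.
\end{aligned}$$
Each left side has root mean square at most $4\epsilon$ in $\|\cdot\|_{\mathbb T}$. The pair $(i,j)$ was arbitrary, so the first identity gives $|\theta_{ij}|\le4\epsilon$ for all $i\ne j$. With $\mathrm{sinc}\,x=(\sin x)/x$, the second gives
$$16\epsilon^2\ge2\big(1-\mathrm{sinc}^2(\vartheta_i\ell/2)\big)=\Omega(\min\{1,\vartheta_i^2\ell^2\}).$$

Thus either $\epsilon$ exceeds an absolute positive constant, or $|\vartheta_i|=O(\epsilon/\ell)$ for every $i$. In the latter case $|A|=O(n\epsilon/(\sigma\ell))$. The third identity then gives $\|B\|_{\mathbb T}=O(n\epsilon/\sigma)$, so $|\theta_{ii}|=O(n\epsilon/\sigma)=O(\epsilon/\ell)$.

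In both cases $\min\{1,\|\theta\|\}=O(n\epsilon/\ell)$. This proves the bound with $\kappa=\Omega(p^2\ell^4/n^2)$. Letting $\theta\to0$ gives $\Sigma\succeq\kappa I$. ∎

### B.2 Smoothing the Real Coordinates

Fix $m/2\le M\le m$. Let $Y=(N,U)$ be the sum of $M$ independent copies of $\xi$ under $\nu$.

**Lemma B.2.** *For an independent $g\sim\mathcal N(0,I_n)$, the vector $Y^*=(N,U+m^{-3}g)$ satisfies $\mathrm{TV}(Y,Y^*)\le\rho$.*

*Proof.* Fix $\beta\in\mathbb R^n$ with $t:=\|\beta\|_1\le1$. Let $\Psi$ translate $w$ by $v=a\sum_j\beta_js_jx_j$. Consider the neurons for which $w$ and $w+v$ both lie in $\Omega$ and have the same pattern. On this set $\Psi$ is injective and preserves volume.

Give this set the density $\min\{\gamma(w),\gamma(w+v)\}/\Pr[\Omega]$, with $a$ uniform. This measure and its image under $\Psi$ are both at most $\nu$. Mass is lost in two ways:

- Some $z_i$ is within $t$ of $\tau-R$, $\tau+R$ or $L$. This has Gaussian probability at most $3nt$.
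- The minimum loses a fraction at most $|w^\top v|+\|v\|^2/2$. Its Gaussian mean is at most $t+t^2/2$.

The remaining mass is at least $1-10nt$. So two samples of $\nu$ can be coupled so that, with this probability, the second is the image of the first and has the same pattern.

Applying this to all $M$ neurons gives
$$\mathrm{TV}\big(Y,\ (N,U+(G\circ N)\beta)\big)\le10nM\|\beta\|_1.$$
This bound is trivial for $\|\beta\|_1>1$, so we may average it over $\beta\sim\mathcal N(0,m^{-4}I)$. The resulting vector $Y'$ has $\mathrm{TV}(Y,Y')\le10n^2/m$.

The bits $s_i$ are coordinates of $\xi$, so $\mathbb E_\nu ss^\top\succeq\kappa I$. By Fact A.3, we have $N\succeq(M\kappa/2)I\succeq I$ except with probability $4n^2/(\kappa M)$. In that case $G\circ N\succeq G\circ I=I$, by the Schur product theorem. Given $Y$, the real part of $Y'$ is then Gaussian with covariance at least $m^{-4}I$. Adding $m^{-3}g$ changes its law by at most $\sqrt n/m$.

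The triangle inequality gives
$$\mathrm{TV}(Y,Y^*)\le\frac{20n^2}m+\frac{4n^2}{\kappa M}+\frac{\sqrt n}m\le\rho.\qquad∎$$

### B.3 Local Limit Theorem

To *dither* a vector, add independent uniform variables on $[-1/2,1/2]$ to its integer coordinates. Rounding undoes this operation.

**Lemma B.3.** *The dithered vector $Y$ is within total variation distance $O(\rho)$ of $\mathcal N(M\mu,M\Sigma)$.*

*Proof.* By Lemma B.2 it suffices to treat $Y^*$. Let $f$ be its density with respect to counting measure times Lebesgue measure. Put $C=M\Sigma$, and let $\gamma_C$ be the density of $\mathcal N(M\mu,C)$.

Let $\Lambda$ be a large constant multiple of $\sqrt{D\log m/\rho}$, and set
$$\delta=b\Lambda^3/\sqrt{\kappa M}\le\mathcal Pm^{-1/4}\le\rho.$$
Fix $y\in\mathbb Z^{n(n+1)/2}\times\mathbb R^n$ such that $v=C^{-1/2}(y-M\mu)$ has $\|v\|\le\Lambda$. We show that $f(y)=(1+O(\rho))\gamma_C(y)$.

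Let $h=C^{-1/2}v$ and $\mathcal M(\zeta)=\mathbb E_\nu e^{\zeta^\top(\xi-\mu)}$. Fourier inversion for the law tilted by $h$ gives
$$f(y)=\frac1{(2\pi)^D}\int_\Theta\mathcal M(\zeta)^M\exp\Big(\tfrac12m^{-6}\zeta_U^\top\zeta_U-\zeta^\top(y-M\mu)\Big)d\theta,$$
where $\zeta=h+\mathrm i\theta$ and $\zeta_U$ denotes its last $n$ coordinates. Put $t=C^{1/2}\theta$.

*The region $\|t\|\le\Lambda$.* Here $\|\zeta\|\le2\Lambda/\sqrt{\kappa M}$, so the whole region lies in $\Theta$. The variable $|\zeta^\top(\xi-\mu)|$ is at most $b\|\zeta\|$ and has second moment at most $2\Lambda^2/M$. Its third moment is therefore $O(\delta/M)$. Taylor expansion gives
$$M\log\mathcal M(\zeta)=\tfrac12(v+\mathrm it)^\top(v+\mathrm it)+O(\delta).$$
The integrand is thus $(1+O(\delta))e^{-\|v\|^2/2-\|t\|^2/2}$. This region contributes $(1+O(\delta+D/\Lambda^2))\gamma_C(y)$.

*The region $\|t\|>\Lambda$.* For an independent copy $\xi'$,
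$$1-|\chi(\theta)|^2=\mathbb E[1-\cos\theta^\top(\xi-\xi')].$$
If $\|\theta\|\le1/b$, this is at least $\frac23\theta^\top\Sigma\theta\ge2\Lambda^2/(3M)$. Otherwise, by Lemma B.1, it is at least $\kappa/b^2\ge\Lambda^2/M$.

The tilted law of $\xi$ has density at least $e^{-2b\|h\|}\ge1/2$ relative to the original law. So tilting lowers this expectation by a factor of at most four. It follows that
$$|\mathcal M(\zeta)/\mathcal M(h)|^M\le e^{-\Lambda^2/12}.$$
At $\theta=0$ the integrand is at most $2e^{-\|v\|^2/2}$. The factor $e^{-m^{-6}\|\theta_U\|^2/2}$ has integral at most $(2\pi)^Dm^{3n}$ over $\Theta$. Since $\det C\le(Mb^2)^D$, this region contributes at most
$$m^{O(D)}e^{-\Lambda^2/12}\gamma_C(y)\le\rho\gamma_C(y)$$
in absolute value.

*Conclusion.* The dithered density at $y'\in\mathbb R^D$ is $f(y)$, where $y$ is $y'$ rounded. Rounding changes $v$ by at most $\sqrt{D/(\kappa M)}$. Hence the dithered density is $(1+O(\rho))\gamma_C(y')$ whenever $\|C^{-1/2}(y'-M\mu)\|\le\Lambda/2$. This set has Gaussian measure at least $1-4D/\Lambda^2\ge1-\rho$. ∎

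## C Proof of Convergence

We prove Theorem 7.1. Call the initialization good if $|E|\le4n\Gamma\sqrt m$ and every entry of $\frac1m\sum_rG\circ s_rs_r^\top-H$ is at most $\sqrt{\log m/m}$ in absolute value. By Lemma 5.2 and Hoeffding's inequality, this has probability $1-O(\rho)$.

**One step.** Suppose that the initialization is good and that the update $c$ keeps the run within budget. The stable neurons change $u$ by $(G\circ N)c/m$. Each boundary neuron changes each prediction by at most $\|c\|_1/m$. Therefore
$$\|u(t+1)-u(t)-Hc\|\le\sqrt n\Big(\sqrt{\frac{\log m}m}+\frac{2|E|}m\Big)\|c\|_1\le\frac\lambda{4\sqrt n}\|c\|_1.$$
The last step uses $\lambda\ge\lambda_0m^{-1/4}$ and the width condition. Also $\|Hc\|\le\sqrt n\,p\|c\|_1/2$.

Writing $e=e(t)=y-u(t)$, we obtain
$$\|e(t+1)\|^2\le Q_t:=\|e\|^2-2e^\top Hc+\frac\lambda{2\sqrt n}\|e\|\|c\|_1+np^2\|c\|_1^2.$$
For every batch, whether or not it respects the budget, $Q_t\ge\|e-Hc\|^2\ge0$. Averaging over the batch gives
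$$\mathbb Ec=\eta e,\qquad\mathbb E\|c\|_1\le\eta\sqrt n\|e\|,\qquad\mathbb E\|c\|_1^2\le S_{\rm batch}\mathbb E\|c\|^2=\eta^2n\|e\|^2.$$
Hence
$$\mathbb EQ_t\le\big(1-\tfrac32\eta\lambda+\eta^2n^2p^2\big)\|e\|^2\le(1-\eta\lambda/2)\|e\|^2.$$

**All steps.** Let $I_t$ indicate that the initialization is good and the updates before time $t$ are within budget. Since $I_{t+1}\|e(t+1)\|^2\le I_tQ_t$, the sequence
$$I_t\|e(t)\|^2(1-\eta\lambda/2)^{-t}$$
is a nonnegative supermartingale. Independence of the signs gives $\mathbb E\|e(0)\|^2\le3n/2$. Thus
$$\mathbb E\sum_tI_t\|c(t)\|_1\le\eta\sqrt n\sqrt{3n/2}\sum_t(1-\eta\lambda/2)^{t/2}\le\frac{5n}\lambda=\frac{\rho\Gamma}p.$$
If a run with good initialization ever exceeds the budget, this random sum exceeds $\Gamma/p$. By Markov's inequality, that has probability at most $\rho$.

Finally, condition on the initialization and apply the maximal inequality for nonnegative supermartingales. This gives (5) for all $t$, with a further failure probability of at most $\rho$. ∎

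## D Boundary Sketch Data Structure

Some running times below are bounds in expectation. Stopping a procedure at $1/\rho$ times its bound makes them worst-case bounds and adds $\rho$ to the error.

### D.1 Initialization: Proof of Theorem 7.3

After a Cholesky factorization of $G$, a sample $z\sim\mathcal N(0,G)$ costs $O(n^2)$. Replacing it by $z+(t-z_i)G_{:,i}$ conditions it on $z_i=t$.

**Boundary neurons.** We use the Karp–Luby method for unions [KL83]. A *trial* draws a uniform $i\in[n]$, a uniform $t\in[\tau-R,\tau+R]$, a uniform sign $a$, and $z$ conditioned on $z_i=t$. If $i$ is the least index with $|z_i-\tau|\le R$, the trial accepts with probability $\gamma(t)/p$. Otherwise it rejects.

Summing over $i$ shows that, for every bounded function $F$,
$$q\,\mathbb E_{\rm trial}[F(z,a)\mathbf 1(\text{accept})]=\mathbb E[F(z,a)\mathbf 1(\text{boundary})].\tag{6}$$
Give each of the $m$ neurons a trial independently with probability $q$, and let $E$ consist of the accepted samples. By (6), $E$ has exactly the required law. Skipping between trials with geometric random variables takes expected time $O(n^2mq)\le\mathcal P\sqrt m$.

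**Mean.** Let $\sqrt m\le J\le m$. The real coordinates of $\mu$ vanish by symmetry of $a$. The others satisfy
$$\mu_{ij}=\frac{P(G_{ij})-\mathbb E[s_is_j\mathbf 1(\text{boundary})]}{1-\Pr[\text{boundary}]}+O(m^{-3}).$$
Estimate both boundary terms from $J$ fresh trials using (6). Each estimate lies in $[0,q]$ and has variance at most $q^2/J$.

Compute $P(G_{ij})$ from Fact A.1 and $\overline\Phi(\tau)=\frac12-\int_0^\tau\gamma$, using the midpoint rule with $J$ nodes. If $\tau>0$, then $G_{ij}\ge0$, so the integrands have second derivatives $O((1+\tau)^4)$. If $\tau=0$, the rule is exact. The quadrature error is therefore at most $\mathcal P/J^2$.

Altogether $\mathbb E\|\hat\mu-\mu\|^2\le\mathcal P/(mJ)$. By Lemma B.1,
$$m\,\mathbb E\|\Sigma^{-1/2}(\hat\mu-\mu)\|^2\le\mathcal P\sqrt m/J.\tag{7}$$

**Covariance.** Draw $J$ independent pairs from $\nu$ by rejection. Let $\hat\Sigma$ be the average of $\frac12(\xi-\xi')(\xi-\xi')^\top$. By Fact A.3,
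$$\mathbb E\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F^2\le\mathcal P\sqrt m/J.\tag{8}$$

**Stable neurons.** Choose $J=\mathcal P\sqrt m$ so that (7) and (8) are at most $\rho^3$. By Markov's inequality and Fact A.2, with probability $1-2\rho$,
$$\mathrm{TV}\big(\mathcal N(M\hat\mu,M\hat\Sigma),\mathcal N(M\mu,M\Sigma)\big)\le\rho.$$
By Lemma 5.2, we have $M\ge m/2$ except with probability $\rho$.

Given $E$, the true stable neurons are independent, and their joint law is within $2m^{-2}$ of $\nu^{\otimes M}$. Lemma B.3 now shows that the rounded sample is within $O(\rho)$ of the true conditional law of $(N,U)$. ∎

### D.2 Insertion: Proof of Theorem 7.4

Consider one new point $x_{n+1}$, and start from a true sketch $(E,Y)$. Primes refer to all $n+1$ points. The procedure has three steps.

1. Extend each neuron of $E$ by drawing $z_{n+1}$ from its conditional Gaussian law.
2. Run the skipping procedure for $n+1$ points on fresh neurons until $M$ of them have been stable for the first $n$ points. Let $E'$ consist of those among these $M$ with $|z_{n+1}-\tau|\le R$. Put $M'=M-|E'|$.
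3. Set the old coordinates of $Y'$ to $Y-\sum_{E'}\xi$ and dither them. Draw the new coordinates from $\mathcal N(M'\hat\mu',M'\hat\Sigma')$ conditioned on the old ones, with the estimates computed as in D.1. Round the result and output $(E\cup E',Y')$.

The expected time is $\mathcal P\sqrt m$. Step 1 is exact. Step 2 gives $E'$ its correct law given $E$, but makes it independent of $Y$. We show that this changes the joint law by $O(\rho)$.

Let $(\mu_\circ,\Sigma_\circ)$ be the old-coordinate block of $(\mu',\Sigma')$. In the true network, condition on $E$ and $E'$. By Lemma B.3 for $n+1$ points, the dithered $Y$ is within $O(\rho)$ of
$$\mathcal N\Big(M\mu_\circ+\sum_{E'}(\xi-\mu_\circ),\ M'\Sigma_\circ\Big)$$
whenever $M'\ge m/2$.

Given $E$, the random part of this mean is a sum of $M$ independent terms, each with second moment at most $\mathcal P/\sqrt m$. Its total variance is therefore at most $\mathcal P\sqrt m$. Also $\mathbb E|E'|\le\mathcal P\sqrt m$. On the other hand, Lemma B.1 and the bound on $\tau$ give $M\Sigma_\circ\succeq(m^{0.51}/\mathcal P)I$.

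By Markov's inequality and Fact A.2, with probability $1-O(\rho)$ the displayed Gaussian is within $\rho$ of one that does not depend on $E'$. So, given $E$, the true pair $(E',Y)$ is within $O(\rho)$ of the product of its marginals.

Next, apply step 3 to the true pair. Conditional resampling preserves $\mathcal N(M'\hat\mu',M'\hat\Sigma')$. By Lemma B.3 and D.1, the true dithered $Y'$ is within $O(\rho)$ of this Gaussian. So step 3 also has error $O(\rho)$.

Each true sketch determines all the earlier ones. Hence the errors of successive insertions add. ∎

## E Proof of the Lower Bound

We prove Theorem 7.7. The idea is to let about $\sqrt m$ neurons evaluate a circuit in parallel, each on its own activation pattern.

Let the circuit have $k$ inputs, with $k$ large. After a constant-factor increase in size, it has AND and OR gates $1,\ldots,V$ of fan-in two in topological order, with negations only at the inputs. Add a wire from the output gate $V$ to a dummy node $V+1$. For a literal or gate $v$, let $o_v$ be the sum of $4^{-g}$ over its outgoing wires $v\to g$. Then $\sum_vo_v\le2/3$.

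**Data.** Take $m=4^kk^4$ and
$$\bar x_0=e_0,\qquad\bar x_j=\tfrac35e_0+\tfrac45e_j\quad(j\in[k]\cup\{*\}).$$
By Lemma 5.4, these data are $\frac{16}{25}$-regular. For $j\ne0$ we have $z_j=\frac9{25}z_0+g_j$. Here $z_0$ and the $g_j$ are independent centered Gaussians of constant variance, because they involve disjoint coordinates of $w$.

**Instructions.** Put $\beta=1/(600k)$, and call $\sqrt m\,z_0/\beta$ the *register* of a neuron. Let $\mathrm{Add}_j(c)$ be the update with coefficient $\beta c/G_{0j}$ on $x_j$. It adds $ac$ to the register of each neuron active on $x_j$.

Let $\mathrm{If}(t,c)$ be the sequence $\mathrm{Add}_*(-t),\mathrm{Add}_0(c),\mathrm{Add}_*(t)$. For a neuron with $a=1$ that stays active on $x_*$, it adds $c$ exactly when the register exceeds $t$.

**Program.**

1. Run $\mathrm{Add}_0(-100)$ and $\mathrm{Add}_*(50)$.
2. Run $\mathrm{If}(1,10)$, $\mathrm{If}(0,10)$ and $\mathrm{Add}_*(-10)$.
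3. For $i=1,\ldots,2V+4$, run $\mathrm{If}(2^{-i},-2^{-i})$.
4. For each input $j$, with literals $j$ and $\neg j$, run $\mathrm{Add}_*(o_{\neg j})$ and $\mathrm{Add}_j(o_j-o_{\neg j})$.
5. For each gate $g=1,\ldots,V$, run
$$\mathrm{If}\big(2\cdot4^{-g},\,-4^{-g}+o_g\mathbf 1(g\text{ is AND})\big),\qquad\mathrm{If}\big(4^{-g},\,-4^{-g}+o_g\mathbf 1(g\text{ is OR})\big).$$
6. Run the pair $\mathrm{Add}_*(-4^{-V-1}),\mathrm{Add}_0(\delta)$ twice.

Updates with coefficient zero are omitted. There are $T=O(V)$ updates, and we set $\delta=2^{-T}m^{-2}\le4^{-V-2}$.

The absolute amounts added sum to at most $8$ in stages 3–6, at most $40$ in stages 2–6, and at most $190$ overall. So $\sum_t\|c(t)\|_1\le1/k$, and each neuron moves by at most $R_0=1/(k\sqrt m)$.

**Isolating the workers.** Only neurons with $|z_0|\le R_0$ initially can change activation on $x_0$. The probability that any of them also has $|z_j|\le R_0$ for some $j\ne0$ is $O(mkR_0^2)=O(1/k)$. Discard this event. Their bits $s_j$ for $j\ne0$ are then constant.

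Among these neurons, consider those with $s_*=1$.

- If $a=-1$, the register has absolute value at least $50$ after stage 1. Its sign never changes again.
- If $a=1$ and the register is outside $(0,1]$ after stage 1, it has absolute value at least $10$ after stage 2. Its sign never changes again.
- The remaining neurons are *workers*. Stage 2 leaves their registers in $(0,1]$.

**Evaluating the circuit.** Stage 3 reduces a worker's register to some $e\in(0,4^{-V-2}]$. We claim that, just before gate $g$ is processed, the register is
$$e+\sum_{h\ge g}n_h4^{-h}.$$
Here $n_h\le2$ counts the true wires into $h$ from literals and processed gates, under the assignment $(s_1,\ldots,s_k)$.

Stage 4 establishes the claim for $g=1$. The terms other than $n_g4^{-g}$ sum to a number in $(0,4^{-g})$. So the first test of stage 5 succeeds exactly when $n_g=2$, and the second exactly when the original $n_g$ is at least $1$. Together they erase $n_g$ and add $o_g$ exactly when gate $g$ is true. This proves the claim.

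After stage 5, the register is $e+4^{-V-1}$ if the assignment satisfies the circuit, and $e$ otherwise.

**Reading the answer.** At any fixed time, a register equals its initial value plus one of at most $2^{T+1}$ fixed numbers. The initial value has density at most $1$. Hence, with probability $1-O(1/m)$, no register lies in $[-\delta,\delta]$ just before either $\mathrm{Add}_0(\delta)$.

Each of these two updates then changes no activation on $x_0$. It increases $u_0$ by exactly $\beta\delta/m$ times the number of neurons active on $x_0$. Accuracy $2^{-O(V)}$ suffices to recover both counts.

At the first count, the active workers are exactly the satisfying ones. At the second, no worker is active. Neurons with $s_*=0$ are not moved by $\mathrm{Add}_*$, and all other neurons keep their activation. So the difference between the counts is the number of satisfying workers.

If the circuit is unsatisfiable, this number is zero. Otherwise, fix a satisfying assignment. A neuron is a worker with this assignment if it has $a=1$, $s_*=1$, the prescribed bits, and initial register in $(-50,-49]$. Given such a register, the bits are independent with probabilities $1/2\pm O(R_0)$. So the event has probability
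$$\Omega(\beta m^{-1/2}2^{-k})=\Omega(k/m).$$
Some neuron meets it with probability $1-e^{-\Omega(k)}$. Thus one run of the simulator decides satisfiability with probability at least $0.8$.

**Paying for preprocessing.** Given a circuit with $k_0$ inputs, leave $k=\lfloor k_0/(4C)\rfloor$ of them free. The data and the width depend only on $k$. Preprocess $O(k_0)$ independent copies of the simulator, in total time $2^{k_0/2}\mathrm{poly}(V)$.

For each assignment to the other inputs, run the program of the restricted circuit on every copy, take the majority answer, and undo the memory writes. By Chernoff's bound and a union bound, all majority answers are correct with probability at least $2/3$. These runs take time
$$2^{k_0-k}m^{1/2-\epsilon}\mathrm{poly}(V)=2^{k_0-2\epsilon k}\mathrm{poly}(V)\le2^{(1-\epsilon/(2C))k_0}\mathrm{poly}(V),$$
and this bound also covers the preprocessing. ∎
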